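# Learning the Structure of a Quantum Hamiltonian from Its Gibbs State at Any Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The interaction graph of a classical spin system can be learned efficiently from equilibrium samples at any fixed temperature. For quantum systems, the known efficient low-temperature algorithms must be given the graph, and the graph must have bounded degree. We remove both requirements for $k$-local Hamiltonians of bounded interaction strength.

Our first algorithm learns any such Hamiltonian on $n$ qubits to error $\epsilon$ from $e^{O_k(\beta^2)}n^{O(k)}\epsilon^{-2}$ copies of its Gibbs state, in polynomial time. The second recovers an unknown bounded-degree structure from $O(\log n)$ copies, using single-qubit measurements and classical computation. In both, the exponent of $n$ does not depend on the inverse temperature $\beta$. The method comes from average-reward temporal difference learning. The update is not a gradient, but its inner product with the parameter error is a Dirichlet form, and two independent samples estimate it without bias.

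## 1 Introduction

Inferring the interactions of a many-body system from its thermal state is a basic task in statistics and physics. The classical case is well understood. At any fixed temperature, the graph of a bounded-degree Ising model can be recovered from $O(\log n)$ samples, in time whose exponent depends on neither the degree nor the temperature [4, 5]. Klivans and Meka [6] extended this to $k$-wise interactions of bounded total strength. The quantum theory is much less complete.

The difficulty is that quantum Gibbs states have no exact Markov property, so one cannot regress a spin on its neighbors. Maximum likelihood does not help, because its gradient requires thermal expectations, which are intractable at low temperature.

We first review what is known. Anshu et al. [8] proved that polynomially many copies suffice on lattices, with an inefficient estimator. Haah, Kothari and Tang [9] gave an optimal algorithm at high temperature. Bakshi et al. [10] obtained polynomial time at every fixed temperature, with an exponent of $1/\epsilon$ that is exponential in $\beta$. Narayanan [11] reduced that exponent to $O(\beta^2)$. Chen, Anshu and Nguyen [12] gave a nearly optimal algorithm on lattices. On general bounded-degree graphs, their cost is exponential in a power of $1/\epsilon$.

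Each of these low-temperature algorithms receives a list of terms in which every qubit occurs a bounded number of times. Enumerating candidate neighborhoods would put their size in the exponent of $n$. Structure learning is possible given access to the dynamics $e^{-ixH}$ [13], but to our knowledge the following question was open.

> Can a local Hamiltonian with unknown interaction structure be learned from its Gibbs state, at any temperature, in time $n^{O(k)}$?

We answer yes, using the idea of Tian, Chen, Paschalidis and Olshevsky [1]. They study average-reward temporal difference (TD) learning, where no contraction is available. Building on gradient splitting [2] (see also [3]), they choose an update whose inner product with the error is controlled by a Dirichlet form. They estimate a product of expectations in that update with two independent chains, and then argue as for stochastic gradient descent (SGD). In our problem the missing contraction is the rapid mixing of a Gibbs sampler, and the same plan makes it unnecessary.

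**Table 1.** Comparison with the strongest results known to us. Here $m$ is the number of candidate terms, so $m=O(n^k)$ when nothing is known. Factors depending only on $k$, $\beta$ and the degree are omitted.

| Reference | Interactions | Structure given | Temperature | Copies | Time |
|---|---|---|---|---|---|
| [8] | lattice | yes | any | $\mathrm{poly}(n)\epsilon^{-2}$ | exponential |
| [9] | bounded degree | yes | high | $\epsilon^{-2}\log n$ | $n\times$ copies |
| [10] | bounded degree | yes | any | $\mathrm{poly}(n,\epsilon^{-2^{O(\beta)}})$ | same |
| [11] | bounded degree | yes | any | $\mathrm{poly}(n,\epsilon^{-O(\beta^2)})$ | same |
| [12] | lattice | yes | any | $\tilde O(\epsilon^{-2})\log n$ | $n\times$ copies |
| [12] | bounded degree | yes | any | $2^{\mathrm{poly}(1/\epsilon)}\log n$ | $n\times$ copies |
| **Theorem 4.1** | **any degree** | **no** | any | $m^5\epsilon^{-2}$ | $\mathrm{poly}(m,n)\tilde O(\epsilon^{-2})$ |
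| **Theorem 4.2** | bounded degree | **no** | any | $C(\epsilon)\log n$ | $C(\epsilon)\,\mathrm{poly}(m,n)$ |

Our results have the following features.

- **Unknown structure.** The candidate list may contain every $k$-local Pauli string.
- **No geometry.** Theorem 4.1 covers long-range and all-to-all interactions of bounded strength.
- **Temperature-independent exponents.** Theorem 4.1 has the optimal rate $\epsilon^{-2}$ in polynomial time. This improves on [10, 11, 12] even for a known bounded-degree graph, such as an expander.
- **Logarithmically many copies.** The dependence on $n$ in Theorem 4.2 is optimal already for Ising models [7].

We do not obtain $\log n$ and $\epsilon^{-2}$ from one algorithm, so [12] remains better on a known lattice. Our constants are very large.

Several ingredients are borrowed. Our mean update comes from the detailed-balance Lindbladian of [14], in the form given in [15]. The sign of our Dirichlet form is an instance of Spohn's inequality [16], and formulas for entropy production through squared commutators appear in [17]. Gaussian smoothing and commutators with the error Hamiltonian were used for learning in [12]. For classical spins, the update is a relative of contrastive divergence [18], minimum probability flow [19] and interaction screening [5]. Our contributions are the use of this structure as a gradient splitting, a condition number bound that needs no geometry, and the two estimators.

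## 2 Preliminaries

### 2.1 Local Hamiltonians

A Pauli string $P$ is a tensor product of $n$ matrices from $\{I,X,Y,Z\}$. Its weight $|P|$ is the size of its support. Fix distinct strings $E_1,\dots,E_m$ with $1\le|E_b|\le k$, possibly all of them, and write $|b|=|E_b|$. Define

$$H_\theta=\sum_b\theta_bE_b,\qquad \|\theta\|_{\rm loc}=\max_{v\in[n]}\sum_{b:\,v\in\operatorname{supp}E_b}|\theta_b|,\qquad \Theta=\{\theta:\|\theta\|_{\rm loc}\le\beta\}.$$

**Assumption 2.1.** We receive copies of $\rho=e^{-H}/\operatorname{Tr}e^{-H}$, where $H=H_{\theta^*}$, $\theta^*\in\Theta$, and $\beta\ge1$ is known.

Thus the inverse temperature is absorbed into the coefficients. For a guess $\theta\in\Theta$ we always write

$$K=H_\theta,\qquad\delta=\theta-\theta^*,\qquad V=K-H=H_\delta .$$

Let $\mathcal A$ be the set of the $3n$ strings of weight one. For each $b$, fix a *probe* $A_b\in\mathcal A$ that anticommutes with $E_b$.

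### 2.2 Useful Norms

For operators, $\|\cdot\|$ is the operator norm. The role of the $D$-norm in TD learning is played by

$$\langle B,B'\rangle_\rho=\operatorname{Tr}(\rho^{1/2}B^\dagger\rho^{1/2}B'),\qquad\|B\|_\rho=\|\rho^{1/4}B\rho^{1/4}\|_{\rm Frobenius}.$$

To measure locality without a graph, put $\partial_AB=[A,B]$. For a word $J=(A^1,\dots,A^j)\in\mathcal A^j$, put $\partial_J=\partial_{A^1}\cdots\partial_{A^j}$. Define

$$N_j(B)=\sum_{J\in\mathcal A^j}\|\partial_JB\|,\qquad\|B\|_{(r)}=\sum_{j=0}^rN_j(B),$$

where $N_0(B)=\|B\|$.

### 2.3 Gaussian Smoothing

For Hermitian $F$ and $z\in\mathbb C$, let $\tau^F_z(B)=e^{izF}Be^{-izF}$. Let $f$ be the $\mathcal N(0,\sigma^2)$ density, and set

$$B^F=\int f(s)\,\tau_s^F(B)\,ds,\qquad M=e^{1/(8\sigma^2)}.$$

Working in an eigenbasis of $F$, and using $|f(s+iy)|=f(s)e^{y^2/2\sigma^2}$, we get

$$\tau_z^F(B^F)=\int f(s-z)\,\tau_s^F(B)\,ds,\qquad\|\tau^F_z(B^F)\|\le M\|B\|\quad\text{for }|\operatorname{Im}z|\le\tfrac12.\tag{1}$$

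For real $z$ the bound holds with $1$ in place of $M$. Throughout,

$$\Lambda=2\beta(5k)^{2k},\qquad0<\sigma\le\sigma_0:=\beta^{-1}(5k)^{-(5k+4)}.$$

### 2.4 Measurements

A *random Pauli measurement* [20] measures each qubit in an independent, uniformly chosen Pauli basis. If the bases match $P$ on its support, let $\mathsf s(P)$ be $3^{|P|}$ times the product of the outcomes there. Otherwise let $\mathsf s(P)=0$. Then $\mathbb E\,\mathsf s(P)$ is the expectation of $P$ in the measured state, and $\mathbb E\,\mathsf s(P)^2=3^{|P|}$.

We count real arithmetic at unit cost. Each Euclidean projection below is a convex quadratic program with $O(m+n)$ variables and linear constraints, and is counted as $\mathrm{poly}(m,n)$ operations.

## 3 Algorithms

We give two algorithms. The **interferometric algorithm** runs a quantum circuit on each copy. The **double-chain algorithm** processes single-qubit measurements classically.

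### 3.1 Interferometric Algorithm: Motivation and Derivation

For a probe $A$, write $L(z)=\tau_z^K(A^K)$, so that $L(z)^\dagger=L(\bar z)$. Let $w(x)=2\operatorname{sech}(2\pi x)$, which is a probability density. Define $h_A(\theta),h(\theta)\in\mathbb R^m$ by

$$h_A(\theta)_c=\int w(x)\;2\operatorname{Re}\operatorname{Tr}\big(\rho\,L(x-\tfrac i2)\,[L(x),E_c]\big)\,dx,\qquad h=\frac1m\sum_bh_{A_b}.\tag{2}$$

For intuition, suppose all terms are diagonal and $A$ flips one spin, taking a configuration $y$ to $y'$. Then $h_A(\theta)_c$ is the mean of the temporal difference $E_c(y)-E_c(y')$, weighted by a flip rate that is reversible for $e^{-K}$.

Equation (2) multiplies two time averages, so one random time cannot serve for both. This is the double sampling issue of [1], and we resolve it with independent samples. One iteration is as follows.

1. Draw $b$ uniformly, $x\sim w$, and $u,\hat u\sim f$, all independently. Set $U=\tau^K_{x+u}(A_b)$, $\hat U=\tau^K_{x+\hat u}(A_b)$ and $\chi=e^{-iu/(2\sigma^2)}$. Both $U$ and $\hat U$ are Hermitian unitaries.
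2. By a fair coin, let $(S_0,S_1)$ be $(\hat UU,\ \chi I)$ or $(U,\ -\chi\hat U)$.
3. Apply $|0\rangle\langle0|\otimes S_0+|1\rangle\langle1|\otimes S_1$ to an ancilla $|+\rangle$ and a fresh copy of $\rho$.
4. Measure $X$ on the ancilla, with outcome $a$, and make a random Pauli measurement of the rest. Set $g_c=4Ma\,\mathsf s(E_c)$ for every $c$.

With $g_t$ computed at $\theta_t$, the update is

$$\theta_{t+1}=\mathbf{Proj}_\Theta(\theta_t-\alpha_tg_t).\tag{3}$$

In a run of $T$ iterations, the state in step 3 is prepared to trace-norm error $(T+1)^{-1/2}$. The algorithm never prepares a Gibbs state of $K$.

### 3.2 Double-Chain Algorithm

Make random Pauli measurements on $N$ copies. Let $\hat\rho(P)$ be the sample mean of $\mathsf s(P)$, and extend $\hat\rho$ linearly to all operators.

We replace time evolution by a Markov chain on scalar multiples of Pauli strings. Start from $Q_0=A$. Given $Q_j$, let $W$ be the sum of $|\theta_b|$ over those $b$ for which $E_b$ anticommutes with $Q_j$. Pick such a $b$ with probability $|\theta_b|/W$, and set

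$$Q_{j+1}=2W\operatorname{sgn}(\theta_b)\,E_bQ_j .$$

If $Q_j=0$ or $W=0$, set $Q_{j+1}=0$. Then $\mathbb E[Q_{j+1}\mid Q_j]=[K,Q_j]$. Hence $\mathbb EQ_j=\mathrm{ad}_K^j(A)$, where $\mathrm{ad}_K=[K,\cdot\,]$.

Run two independent chains $Q$ and $\hat Q$ for $q$ steps, and put

$$g_c=\operatorname{Re}\sum_{j,l=0}^q\kappa_{jl}\;\hat\rho\big(Q_j[\hat Q_l,E_c]\big).\tag{4}$$

The constants $q$ and $\kappa_{jl}$ come from Lemma D.1 and do not depend on $n$. A *run* with probe $A$ on a convex set performs projected SGD on that set with (4), and returns the average iterate.

As in [6], we treat the terms in decreasing order of weight. Given a degree bound $d\ge1$, let $\epsilon_r=\epsilon(19d)^{1-r}$. The subscript $>r$ restricts a vector to terms of weight above $r$. For $r=k,\dots,1$:

1. Let $\Theta_r=\{\theta\in\Theta:\|(\theta-\hat\theta)_{>r}\|_{\rm loc}\le\epsilon_{r+1}\}$, and stop if it is empty. Note that $\Theta_k=\Theta$.
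2. For each probe, make $O(\log(2m/p))$ independent runs on $\Theta_r$, where $p$ is the allowed failure probability.
3. For $|b|=r$, let $\hat\theta_b$ be the median of coordinate $b$ over the runs with probe $A_b$. Replace it by $0$ if its absolute value is at most $9\epsilon_{r+1}$.

## 4 Main Results

### 4.1 Convergence Results for the Interferometric Method

Our condition number is

$$\eta=\big(24(2k)^kM^{2k}m\big)^{-2}.$$

**Theorem 4.1 (Arbitrary interactions).** *Under Assumption 2.1, run (3) from any $\theta_1\in\Theta$ with $\sigma=\sigma_0$ and $\alpha_t=2/(\eta(t+1))$. Then*

$$\mathbb E\|\theta_{T+1}-\theta^*\|_2^2\le\frac{96\cdot3^kM^2m}{\eta^2(T+1)}=\frac{e^{O_k(\beta^2)}\,m^5}{T+1}.$$

*Each iteration uses one copy of $\rho$ and, in expectation, $\mathrm{poly}(m,n,\beta,\log T)$ gates and classical operations.*

**Sample Complexity.** Root mean squared error $\epsilon$ requires $e^{O_k(\beta^2)}m^5\epsilon^{-2}$ copies. The factor $\epsilon^{-2}$ and an exponential dependence on $\beta$ are both necessary [9]. As in [1], the bound concerns the last iterate and is quadratic in $1/\eta$.

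### 4.2 Convergence Results for the Double-Chain Method

**Theorem 4.2 (Structure learning).** *Suppose Assumption 2.1 holds and each qubit lies in at most $d$ terms with $\theta^*_b\ne0$. For $\epsilon,p\in(0,1)$, there are a computable constant $C=C(k,\beta,d,\epsilon)$ and a choice of parameters with the following property. The double-chain algorithm uses $N\le C\log(2n/p)$ copies and $C\,\mathrm{poly}(m,n,\log(1/p))$ classical operations, where the polynomial is universal. With probability at least $1-p$,*

$$\|\hat\theta-\theta^*\|_{\rm loc}\le\epsilon\qquad\text{and}\qquad\operatorname{supp}\hat\theta\subseteq\operatorname{supp}\theta^*.$$

*In particular, if every nonzero coefficient exceeds $\epsilon$ in absolute value, the structure is recovered exactly.*

**Remark.** The stage $r=k$ does not use the degree bound. So $O(\log n)$ copies give every weight-$k$ coefficient to accuracy $\epsilon$, even for dense Hamiltonians. For $k=2$ these are all the couplings.

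### 4.3 Proof Idea

The analysis of SGD uses the mean update only through its inner product with the error. Gradient splitting [2] exploits this fact, and in [1] the inner product is a Dirichlet form plus a squared mean. Our $h$ is nonlinear, but it has the same kind of identity. Write $\mathcal D_A(\theta)=\delta^\top h_A(\theta)$.

**Lemma 4.3 (Splitting).** *Let $G(z)=\tau^H_{-z}([V,L(z)])$. Then*

$$\mathcal D_A(\theta)=2\iint_{|y|<1/4}\operatorname{Re}w(x+iy)\,\|G(x+iy)\|_\rho^2\,dx\,dy\ \ge\ \frac1{16}\big\|[A^K,V]\big\|_\rho^2 .$$

The squared mean in [1] controls the constant function. We do not need it, because the identity is not in the span of the $E_b$.

It remains to bound the Dirichlet form from below. Doing so for all operators would amount to a spectral gap, which can be exponentially small. However, the condition number in [1] involves only the span of the features. Here that span consists of $k$-local operators.

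**Lemma 4.4 (Condition number).** *For all $\theta,\theta^*\in\Theta$ and $\sigma\le\sigma_0$:*

*(i)* $\ \delta^\top h(\theta)\ge\eta\|\delta\|_1^2$.

*(ii) For every $b$,*
$$|\delta_b|\le4M^{2k}\sqrt{\mathcal D_{A_b}(\theta)}+88k\beta\Lambda\sigma+\|\delta_{>|b|}\|_{\rm loc}.$$

To prove this, we isolate a coefficient of $V$ by taking at most $2k$ commutators with single-qubit Paulis. These maps may have large norm with respect to $\|\cdot\|_\rho$, but their smoothed versions have norm at most $2M$. The smoothing errors, summed over all coefficients, are $O(\sigma)\|\delta\|_1$ with no factor of $n$. A constant $\sigma$ therefore suffices.

## 5 Conclusion

Efficient Hamiltonian learning from Gibbs states requires neither a known interaction graph nor bounded degree, at any fixed temperature. As in average-reward TD learning, a Dirichlet form restricted to the features does the work of a contraction. We leave open whether one efficient algorithm can learn an unknown bounded-degree Hamiltonian from $O(\epsilon^{-2}\log n)$ copies.

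## Appendix A: The Splitting Identity

**Proof of Lemma 4.3.**

**Step 1: An inner product.** Let $\Gamma(z)=\tau_{-z}^H(L(z))$. Since $V=K-H$, we have $\Gamma'=iG$. Therefore

$$\Gamma(x-\tfrac i2)-\Gamma(x+\tfrac i2)=\int_{-1/2}^{1/2}G(x+iy)\,dy .$$

For real $x$, the map $\tau_x^H$ preserves $\langle\cdot,\cdot\rangle_\rho$. Also $\tau^H_{iy}(B)=\rho^yB\rho^{-y}$ and $[V,L(x)]^\dagger=[L(x),V]$. Hence

$$\langle G(x),\Gamma(x-\tfrac i2)\rangle_\rho=\operatorname{Tr}\big(\rho L(x-\tfrac i2)[L(x),V]\big),$$

$$\langle G(x),\Gamma(x+\tfrac i2)\rangle_\rho=\operatorname{Tr}\big(\rho[L(x),V]L(x+\tfrac i2)\big).$$

The second number is minus the conjugate of the first. Their difference is thus twice the real part of the first, and (2) gives

$$\mathcal D_A(\theta)=\int_{-1/2}^{1/2}\int w(x)\,\langle G(x),G(x+iy)\rangle_\rho\,dx\,dy .$$

**Step 2: A contour shift.** Fix $|y|<1/2$. The function $z\mapsto\langle G(\bar z),G(z+iy)\rangle_\rho$ is a finite combination of exponentials $e^{i\nu z}$ with real $\nu$. It is therefore entire and bounded on horizontal strips. The function $w$ is analytic for $|\operatorname{Im}z|<1/4$ and decays exponentially in $|\operatorname{Re}z|$.

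Shifting the contour to $z=x-iy/2$ turns the inner integral into

$$\int w(x-\tfrac{iy}2)\,\|G(x+\tfrac{iy}2)\|_\rho^2\,dx .$$

Taking real parts and rescaling $y$ proves the identity.

**Step 3: Positivity.** For $|y|<1/4$,

$$\operatorname{Re}w(x+iy)=\frac{2\cosh(2\pi x)\cos(2\pi y)}{\sinh^2(2\pi x)+\cos^2(2\pi y)}\ge\frac{2\cos(2\pi y)}{\cosh(2\pi x)}>0 .$$

On the disc $|z|\le1/8$, this is at least $2\cos(\pi/4)/\cosh(\pi/4)>1$. Since $\|G\|_\rho^2$ is subharmonic, its integral over the disc is at least $\frac\pi{64}\|G(0)\|_\rho^2$. Finally, $G(0)=[V,A^K]$ and $\pi/32>1/16$. ∎

## Appendix B: Bounding the Condition Number

### B.1 Locality Estimates

The next lemma is a bound of Lieb–Robinson type [22] that involves no graph.

**Lemma B.1.** *For every vector $\vartheta$, we have $\|[H_\vartheta,B]\|\le\|\vartheta\|_{\rm loc}N_1(B)$. If $F=H_\vartheta$ with $\vartheta\in\Theta$, then for $r\le2k$ and real $s$,*

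$$\|\tau_s^FB\|_{(r)}\le e^{\Lambda|s|}\|B\|_{(r)},\qquad\|\tau_s^FB-B\|_{(r)}\le(e^{\Lambda|s|}-1)\|B\|_{(r+1)} .$$

**Proof.** For a string $P$, the Leibniz rule bounds $\|[P,B]\|$ by the sum of $\|\partial_AB\|$ over those $A$ acting on $\operatorname{supp}P$. Summing over the terms of $H_\vartheta$ gives the first claim.

The operator $\partial_AP$ is nonzero for exactly $2|P|$ choices of $A$. In each case it is, up to a phase, twice a string with the same support. In particular, $N_j(P)=(4|P|)^j$. The argument above then also gives

$$\sum_{J\in\mathcal A^l}\|[\partial_JF,B]\|\le\beta(4k)^lN_1(B).\tag{5}$$

For $J\in\mathcal A^j$, expand over subwords:

$$\partial_J[F,B]=\sum_{S\subseteq[j]}[\partial_{J_S}F,\ \partial_{J_{S^c}}B].$$

By (5), the norms of the terms with a given $S$ sum over $J$ to at most $\beta(4k)^{|S|}N_{j-|S|+1}(B)$. Since $\beta\sum_{j\le2k}(4k+1)^j\le\Lambda$, we obtain $\|[F,B]\|_{(r)}\le\Lambda\|B\|_{(r+1)}$. The terms with $S\neq\emptyset$ contribute at most $\Lambda\|B\|_{(r)}$.

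Let $B_s=\tau_s^FB$ with $s\geq0$; negative $s$ is symmetric. In the differential equation for $\partial_JB_s$, the term $S=\emptyset$ is $i[F,\partial_JB_s]$, which generates an isometry. Duhamel's formula gives

$$\|B_s\|_{(r)}\le\|B\|_{(r)}+\Lambda\int_0^s\|B_{s'}\|_{(r)}\,ds' .$$

Grönwall's inequality proves the growth bound. The last claim follows from $B_s-B=i\int_0^s\tau^F_{s'}([F,B])\,ds'$. ∎

**Lemma B.2.** *With $F$ as above, let $\tilde\partial_AB=[A^F,B]$. For $r\le2k-1$,*

$$\sum_{A\in\mathcal A}\|\tilde\partial_AB\|_{(r)}\le2\|B\|_{(r+1)},\qquad\sum_{A\in\mathcal A}\|(\tilde\partial_A-\partial_A)B\|_{(r)}\le4\Lambda\sigma\|B\|_{(r+2)} .$$

**Proof.** By definition, $\sum_A\|\partial_AB\|_{(r)}\le\|B\|_{(r+1)}$ for every $r$. We have $\tilde\partial_A=\int f(s)\,\tau_s\partial_A\tau_{-s}\,ds$, and

$$\tau_s\partial_A\tau_{-s}-\partial_A=\tau_s\partial_A(\tau_{-s}-1)+(\tau_s-1)\partial_A .$$

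Lemma B.1 therefore gives the two bounds with constants $1+\xi$ and $\xi$, where $\xi=\int f(s)(e^{2\Lambda|s|}-1)\,ds$. Since $2\Lambda\sigma\le1/2$, for a standard normal $\mathsf z$ we have

$$\xi\le2\Lambda\sigma\,\mathbb E\big[|\mathsf z|e^{|\mathsf z|/2}\big]\le4\Lambda\sigma\le1.\qquad∎$$

### B.2 Proof of Lemma 4.4

**Step 1: Isolating a coefficient.** Let $A\ne A'$ be non-identity Paulis on one qubit. The map $\partial_A\partial_{A'}$ sends $A$ to $-4A'$ and annihilates the other three basis matrices.

For each non-identity factor $A$ of $E_b$, choose such an $A'$, and concatenate the pairs $(A,A')$ into a word $J_b$ of length $2|b|$. Make the choices so that the last letter, which acts first, is $A_b$. Distinct $b$ give distinct words. Let $P_b$ be the product of the chosen $A'$, and set

$$\lambda_b=(-4)^{-|b|}\operatorname{Tr}(\rho\,P_b\,\partial_{J_b}V).$$

Write $c\succ b$ if $c\ne b$ and $E_c$ agrees with $E_b$ on $\operatorname{supp}E_b$. Then $\lambda_b=\delta_b+\sum_{c\succ b}\delta_c\operatorname{Tr}(\rho E_bE_c)$, so

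$$|\delta_b|\le|\lambda_b|+\sum_{c\succ b}|\delta_c| .\tag{6}$$

For each $c$,

$$\sum_{b\prec c}(2k)^{|b|}\le(2k+1)^{|c|}-(2k)^{|c|}\le(\sqrt e-1)(2k)^{|c|}\le\tfrac23(2k)^{|c|}.$$

Multiplying (6) by $(2k)^{|b|}$ and summing over $b$ yields

$$\|\delta\|_1\le3(2k)^k\|\lambda\|_1 .\tag{7}$$

**Step 2: The smoothed functional.** Define $\tilde\partial_J$ by smoothing the last letter of $J$ with $K$ and every other letter with $H$. Set

$$\tilde\lambda_b=(-4)^{-|b|}\operatorname{Tr}(\rho\,P_b^H\,\tilde\partial_{J_b}V).$$

For any string $P$, (1) gives $\|\rho^{\pm1/4}P^H\rho^{\mp1/4}\|\le M$. So left or right multiplication by $P^H$ increases $\|\cdot\|_\rho$ by a factor of at most $M$. Also $|\operatorname{Tr}\rho B|=|\langle I,B\rangle_\rho|\le\|B\|_\rho$. By Lemma 4.3,

$$|\tilde\lambda_b|\le4^{-|b|}M(2M)^{2|b|-1}\|[A_b^K,V]\|_\rho\le4M^{2k}\sqrt{\mathcal D_{A_b}(\theta)} .\tag{8}$$

**Step 3: Part (i).** For a word of length $\ell\le2k$,

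$$\tilde\partial_J-\partial_J=\sum_{j=1}^\ell\tilde\partial_{A^1}\cdots\tilde\partial_{A^{j-1}}(\tilde\partial_{A^j}-\partial_{A^j})\,\partial_{A^{j+1}}\cdots\partial_{A^\ell}.$$

Sum over the letters from left to right, using Lemma B.2. This gives

$$\sum_{J\in\mathcal A^\ell}\|(\tilde\partial_J-\partial_J)V\|\le2^\ell\cdot4\Lambda\sigma\,\|V\|_{(2k+1)} .$$

For a string with $|P|\le k$, we have $\|P^H\|\le1$ and $\|P^H-P\|\le\sigma\|[H,P]\|\le2k\beta\sigma\le\Lambda\sigma$. Moreover, $\|V\|_{(2k+1)}\le2(4k)^{2k+1}\|\delta\|_1$. Summing over the $k$ possible weights,

$$\|\tilde\lambda-\lambda\|_1\le5k\Lambda\sigma\|V\|_{(2k+1)}\le10k(4k)^{2k+1}\Lambda\sigma\|\delta\|_1\le\frac{\|\delta\|_1}{6(2k)^k}.$$

The last inequality uses $\sigma\le\sigma_0$. Now (7), (8) and Cauchy–Schwarz give

$$\|\delta\|_1\le6(2k)^k\|\tilde\lambda\|_1\le24(2k)^kM^{2k}\,m\sqrt{\delta^\top h(\theta)} .$$

**Step 4: Part (ii).** Since $\|A\|_{(2)}=21$, Lemma B.1 and the bound on $\xi$ give

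$$\|[A^K-A,V]\|\le2\beta\|A^K-A\|_{(1)}\le168\beta\Lambda\sigma .$$

Also $\|[A,V]\|\le4\beta$. In $\tilde\lambda_b$, the prefactor and the $2|b|-1$ outer commutators together contribute a factor $1/2$.

Replacing $A_b^K$ by $A_b$ thus changes $\tilde\lambda_b$ by at most $84\beta\Lambda\sigma$. Unsmoothing each of the remaining $2|b|$ factors changes it by at most $2\beta\Lambda\sigma$. Hence $|\tilde\lambda_b-\lambda_b|\le88k\beta\Lambda\sigma$.

Every $c\succ b$ has larger weight than $b$ and contains any fixed qubit of $\operatorname{supp}E_b$. So (6) and (8) finish the proof. ∎

## Appendix C: Analysis of the Interferometric Algorithm

**Proof of Theorem 4.1.**

**Step 1: Mean.** For an exact circuit and given $(S_0,S_1)$,

$$\mathbb E[a\,\mathsf s(E_c)]=\operatorname{Re}\operatorname{Tr}(E_cS_1\rho S_0^\dagger).$$

Averaging over the coin,

$$\mathbb E[g_c\mid b,x,u,\hat u]=2\operatorname{Re}\operatorname{Tr}\big(\rho\,M\chi U\,[\hat U,E_c]\big).$$

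Since $f(u+i/2)=M\chi f(u)$, (1) gives $\mathbb E_u[M\chi U]=L(x-i/2)$ and $\mathbb E_{\hat u}\hat U=L(x)$. The independence of $u$ and $\hat u$ then gives $\mathbb Eg=h(\theta)$.

**Step 2: Second moment and circuit error.** Let $R^2=16\cdot3^kM^2m$. Whatever state is measured, $\mathbb E\|g\|_2^2\le R^2$. The circuit error changes each $\mathbb Eg_c$ by at most $4M(T+1)^{-1/2}$. So the conditional bias $\Delta_t$ satisfies $\|\Delta_t\|_2^2\le R^2/(T+1)$.

**Step 3: Combine.** Let $e_t=\mathbb E\|\delta_t\|_2^2$. Projection is non-expansive, and $2|\delta_t^\top\Delta_t|\le\eta\|\delta_t\|_2^2+\|\Delta_t\|_2^2/\eta$. By Lemma 4.4(i), for $t\le T$,

$$e_{t+1}\le(1-\alpha_t\eta)e_t+\frac{\alpha_tR^2}{\eta(T+1)}+\alpha_t^2R^2\le\frac{t-1}{t+1}e_t+\frac{6R^2}{\eta^2(t+1)^2}.$$

Multiplying by $t(t+1)$ and summing gives $e_{T+1}\le6R^2/(\eta^2(T+1))$.

**Step 4: Cost.** By [21], $e^{isK}$ can be implemented to error $\gamma$ with

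$$(1+|s|\|\theta\|_1)\;\mathrm{poly}\big(m,n,\log((2+|s|\|\theta\|_1)/\gamma)\big)$$

gates. An iteration uses four such evolutions, and only the factors $A_b$ and the phase need to be controlled. We have $\|\theta\|_1\le n\beta$, and the evolution times have exponential tails. This gives the stated cost. ∎

## Appendix D: Analysis of the Double-Chain Algorithm

In this appendix, a *constant* is a number computable from $(k,\beta,\sigma,\gamma)$ alone.

**Lemma D.1.** *For $\sigma\le\sigma_0$ and $\gamma>0$, there are constants $q$ and $\kappa_{jl}\in\mathbb C$ such that, for all $\theta,\theta^*\in\Theta$ and $A\in\mathcal A$,*

$$\Big|\mathcal D_A(\theta)-\operatorname{Re}\sum_{j,l=0}^q\kappa_{jl}\operatorname{Tr}\big(\rho\;\mathrm{ad}_K^j(A)\,[\mathrm{ad}_K^l(A),V]\big)\Big|\le\gamma .$$

The lemma is proved in Section D.2.

### D.1 Proof of Theorem 4.2

Choose $\sigma\le\sigma_0$, and then $\gamma$, so that

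$$88k\beta\Lambda\sigma+4M^{2k}\sqrt{3\gamma}\le\epsilon_{k+1}.\tag{9}$$

**Step 1: Measurement error.** Let $\omega=1+qk$ and $\ell=2\omega+k$. Every state of either chain has weight at most $\omega$ and norm at most $(2\beta\omega)^q$. So (4) evaluates $\hat\rho$ only on strings of weight at most $\ell$. With $C_1=1+2(2\beta\omega)^{2q}\sum|\kappa_{jl}|$ and $C_2=9^\ell C_1^2$, we have $\|g\|_2^2\le C_2m$.

Set $\zeta=\gamma/(2\beta\omega C_1)$ and

$$N=\big\lceil2\cdot9^\ell\zeta^{-2}\log\big(4(4n)^\ell/p\big)\big\rceil .$$

There are at most $(4n)^\ell$ strings of weight at most $\ell$. By Hoeffding's inequality, with probability at least $1-p/2$ they all satisfy $|\hat\rho(P)-\operatorname{Tr}\rho P|\le\zeta$. Fix such data. Expectations below are over the chains only.

The commutator $[\hat Q_l,E_c]$ vanishes unless $E_c$ meets the support of $\hat Q_l$. The sum of $|\delta_c|$ over those $c$ is at most $2\beta\omega$. Replacing $\hat\rho$ by the true expectation therefore changes $\delta^\top g$ by at most $2\beta\omega C_1\zeta=\gamma$. By the independence of the two chains and Lemma D.1,

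$$\delta^\top\mathbb Eg\ge\mathcal D_A(\theta)-2\gamma\qquad\text{for all }\theta\in\Theta,\ A\in\mathcal A.\tag{10}$$

This holds uniformly in $\theta$, so the data may be reused in every iteration.

**Step 2: One run.** Suppose $\theta^*\in\Theta_r$, and start at any point of $\Theta_r$. Use stepsize $\alpha=\gamma/(C_2m)$ for $T=\lceil4\beta^2n/(\alpha\gamma)\rceil$ iterations. On $\Theta$ we have $\|\delta\|_2^2\le\|\delta\|_\infty\|\delta\|_1\le4\beta^2n$. Telescoping

$$\|\delta_{t+1}\|_2^2\le\|\delta_t\|_2^2-2\alpha\,\delta_t^\top g_t+\alpha^2C_2m$$

gives $\frac1T\sum_t\delta_t^\top g_t\le\gamma$. By (10), $\frac1T\sum_t\mathbb E\,\mathcal D_A(\theta_t)\le3\gamma$.

Every point of $\Theta_r$ has $\|\delta_{>r}\|_{\rm loc}\le2\epsilon_{r+1}$. Let $|b|=r$, and let $\bar\theta$ be the output of a run with probe $A_b$. Lemma 4.4(ii), Jensen's inequality and (9) give

$$\mathbb E|\bar\theta_b-\theta_b^*|\le\epsilon_{k+1}+2\epsilon_{r+1}\le3\epsilon_{r+1}.$$

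**Step 3: Induction on the weight.** Assume $\|(\hat\theta-\theta^*)_{>r}\|_{\rm loc}\le\epsilon_{r+1}$, which is vacuous for $r=k$. Then $\theta^*\in\Theta_r$.

By Markov's inequality, a run estimates $\theta^*_b$ within $9\epsilon_{r+1}$ with probability at least $2/3$. The median does so with probability at least $1-p/(2m)$. When all medians succeed, thresholding returns $0$ for each zero coefficient and leaves error at most $18\epsilon_{r+1}$ on the others. The degree bound gives

$$\|(\hat\theta-\theta^*)_{>r-1}\|_{\rm loc}\le(1+18d)\epsilon_{r+1}\le\epsilon_r .$$

Each coefficient is estimated once, so the total failure probability is at most $p$. The case $r=1$ is the claim.

There are $O(kn\log(2m/p))$ runs. Up to constants, each has $mn$ iterations, and each iteration costs $\mathrm{poly}(m,n,N)$ operations. ∎

### D.2 Proof of Lemma D.1

We cannot truncate (2) directly, because our bound on $\|[L(x),V]\|$ grows faster than $w$ decays. We first rewrite the integral so that its tail is controlled by $[\rho,H]=0$.

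Let $\Phi(B,B')=\operatorname{Tr}(\rho B[B',V])$. By Lemma B.1,

$$|\Phi(B,B')|\le2\beta\|B\|\,\|B'\|_{(1)}.\tag{11}$$

**Step 1: Rewriting the integral.** Put $\Pi(z)=L(z-\frac i4)L(z+\frac i4)$ and

$$\psi(z)=\operatorname{Tr}\rho\Big(\tfrac12\Pi(z)V+\tfrac12V\Pi(z)-L(z-\tfrac i4)\,V\,L(z+\tfrac i4)\Big).$$

Then $\psi(\bar z)=\overline{\psi(z)}$, and

$$\Phi\big(L(z-\tfrac i4),L(z+\tfrac i4)\big)=\psi(z)+\tfrac12\operatorname{Tr}\rho[\Pi(z),V].\tag{12}$$

The function $\psi$ is a finite combination of exponentials $e^{i\nu z}$ with real $\nu$. Since $\int w(x)e^{i\nu x}dx=\operatorname{sech}(\nu/4)$,

$$\int w(x)\big(\psi(x-\tfrac i4)+\psi(x+\tfrac i4)\big)dx=2\psi(0).$$

Apply (12) at $z=x-i/4$. Apply it also at $z=0$, where $\psi$ is real and the commutator term is imaginary. This gives

$$\mathcal D_A(\theta)=2\operatorname{Re}\Phi\big(L(-\tfrac i4),L(\tfrac i4)\big)+\int w(x)\operatorname{Re}\operatorname{Tr}\rho\big[L(x-\tfrac i2)L(x),V\big]\,dx .\tag{13}$$

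**Step 2: Truncating time.** We have $\operatorname{Tr}\rho[B,H]=0$ for every $B$. So $V$ may be replaced by $K$ in the last trace. Since $\|[A,K]\|\le2\beta$, (1) bounds this trace by $4\beta M$, uniformly in $x$. Restricting the integral to $|x|\le x_0$, for a constant $x_0$, thus costs at most $\gamma/3$.

By the Leibniz rule and conjugation, the real part of that trace equals

$$\operatorname{Re}\Phi\big(L(x-\tfrac i2),L(x)\big)-\operatorname{Re}\Phi\big(L(x),L(x+\tfrac i2)\big).$$

By (1), the truncated version of (13) is therefore

$$\operatorname{Re}\iint\mu(s,s')\,\Phi(\tau^K_sA,\tau^K_{s'}A)\,ds\,ds',$$

where

$$\mu(s,s')=2f(s+\tfrac i4)f(s'-\tfrac i4)+\int_{-x_0}^{x_0}w(x)\Big(f(s-x+\tfrac i2)f(s'-x)-f(s-x)f(s'-x-\tfrac i2)\Big)dx .$$

The function $\mu$ has Gaussian tails. By (11) and Lemma B.1, the factor $\Phi$ has modulus at most $10\beta e^{\Lambda|s'|}$. Restricting to $|s|,|s'|\le s_0$, for a constant $s_0$, costs at most another $\gamma/3$.

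**Step 3: Polynomial approximation.** We use a product of Taylor polynomials, a device also used in [10]. Fix $\gamma'\in(0,1)$, let $D=\lceil8e\beta ks_0\rceil$, and let $|s|\le s_0$.

Suppose $B$ is a combination of strings of weight at most $a$, with coefficients of $\ell_1$-norm at most $c$. Then $\mathrm{ad}_K^jB$ has weight at most $a+jk$ and coefficient norm at most $c(2\beta(a+jk))^j$. For $j\ge a$, it follows that

$$\frac{|s/D|^j}{j!}\|\mathrm{ad}_K^jB\|_{(1)}\le c\,(1+8jk)\,2^{-j}.$$

So we can truncate the Taylor series of $\tau^K_{s/D}B$ with $\|\cdot\|_{(1)}$-error at most $\gamma'e^{-\Lambda s_0}/D$. The truncation order depends only on $a$, $c$, $\gamma'$ and constants. So do the bounds on the weight and coefficient norm of the result.

Apply this $D$ times, starting from $B=A$. By Lemma B.1, each error grows by a factor of at most $e^{\Lambda s_0}$ under the remaining exact evolution. We obtain a polynomial $\pi$, depending only on $(k,\beta,s_0,\gamma')$, such that

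$$\|\tau_s^KA-\pi(s\,\mathrm{ad}_K)A\|_{(1)}\le\gamma'\qquad\text{for }|s|\le s_0 .$$

By (11), substituting this approximation in both arguments changes $\Phi$ by at most $2\beta\gamma'(5e^{\Lambda s_0}+2)$. Choose $\gamma'$ so that this quantity times $\iint|\mu|$ is at most $\gamma/3$. Writing $\pi(y)=\sum_{j\le q}\pi_jy^j$, the lemma holds with

$$\kappa_{jl}=\pi_j\pi_l\iint_{[-s_0,s_0]^2}\mu(s,s')\,s^j(s')^l\,ds\,ds' .\qquad∎$$
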